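# Centralized Accuracy for One Coordinate Can Require Exponential Communication in Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, gradient tracking methods such as $\mathcal S$-$\mathcal{AB}$ reproduce the limit law of a fusion center that sees all the data. This paper shows that in high dimension no protocol with a polynomial communication budget can always match the fusion center.

We consider $n$ agents with $N$ independent samples in total and smooth, well-conditioned, strongly convex losses on $\mathbb R^d$, where $d\le N\le 2^d$. The task is to estimate the first coordinate of the minimizer when the expected objective is rotationally symmetric in the other coordinates. For every budget of $B\gtrsim nd\log^2N$ bits, we determine the minimax error of interactive protocols up to constant factors. Without a bound on third derivatives, it is
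$$N^{-1/2}+d/N+\sqrt{d/N}\,B^{-1/d}.$$
Thus, for $N\ge d^2$, every protocol with at most $2^d$ bits loses a factor of order $\sqrt d$, and closing the gap takes $d^{(1/2+o(1))d}$ bits. With bounded third derivatives, the cost remains exponential for $d^{3/2}\le N\ll d^2$.

The same rates give the optimal length, at quadratic objectives, of confidence intervals that are valid without any symmetry. We also find the rate for agents with similar objectives. The lower bounds use losses whose description is longer than the budget.

## I. Introduction

In distributed stochastic optimization, agents sample their own losses and exchange messages over a graph in order to minimize the average expected loss. The benchmark is a fusion center that holds every sample, and much of the theory shows that this benchmark can be met. The $\mathcal{AB}$/push-pull method [2], [3] works on directed graphs, and its stochastic version $\mathcal S$-$\mathcal{AB}$ [4] has linear speedup [5]. Zhao and Liu [1] proved that the averaged iterates of every agent have the centralized limit law. They also built confidence regions by a distributed plug-in method. Gaussian approximations for related schemes are given in [6]. Negative results, such as the loss of speedup over time-varying graphs [7], concern particular methods.

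Behind these works lies a general question: with a reasonable amount of communication, can a network estimate and infer as well as a fusion center? The evidence so far suggests that it can. For well-conditioned problems, the empirical risk minimizer can be computed with a number of bits nearly linear in the dimension $d$, however complicated the losses are [8], [9]. The lower bounds that we know for interactive protocols in finite-dimensional estimation are polynomial in $d$ [10]–[13]. One-round protocols face further obstacles, including rates with exponent $1/d$ [14], [15], but interaction removes them. Communication limits on adaptation have been studied in nonparametric models [16].

We answer the question in the negative, for all randomized interactive protocols with unlimited local computation. Throughout, the sample losses are smooth and strongly convex with a bounded condition number, and $d\le N\le2^d$. The contributions are the following.

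- **The optimal trade-off between bits and accuracy.** We find the minimax error for one coordinate of the minimizer, over objectives that are rotationally symmetric in the other coordinates (Theorem 1). Going from $O(nd\log^2N)$ bits to $2^d$ bits improves the error by at most a constant factor. Beyond that, each further constant factor multiplies the cost by $e^{\Theta(d)}$. To our knowledge, this is the first exponential lower bound for interactive protocols in smooth strongly convex stochastic optimization.

- **Efficiency and confidence intervals.** With bounded third derivatives and $d^{3/2}\ll N\ll d^2$, a fusion center attains on this class the linear expansion behind the limit law of [1] (Theorem 2). No protocol with at most $2^d$ bits is even uniformly $\sqrt N$-consistent there. Theorem 1 also gives the optimal length, at quadratic objectives, of intervals that are valid without symmetry.

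- **The role of heterogeneity.** For budgets up to $2^d$, we find the rate in terms of the similarity of the local objectives (Theorem 3). The gap persists for identically distributed agents with small local samples. For polynomial budgets and polynomially many agents, samples of polynomial size suffice to produce a gap (Theorem 4).

The mechanism is as follows. The data locate the minimizer only within a ball of radius about $\sqrt{d/N}$. This ball has room for exponentially many small perturbations of the objective, and the one at the minimizer shifts the coordinate of interest. A fusion center can examine all of them, while the agents cannot distinguish a common perturbation from local ones that average out.

Several ingredients have precedents. Perturbations on a packing of this ball are used in centralized functional estimation [18]. Our information bound is a variant of those for Shamir's hide-and-seek problem [12] and for distributed detection [11]. The two-party argument follows the $\ell_\infty$ lower bound of Bar-Yossef *et al.* [17]. In those communication problems the hiding places are the coordinates of the input. Here they are regions of a $d$-dimensional parameter space.

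Section II states the model. Section III proves the main results, and Section IV compares the rates and describes their scope. Technical lemmas are proved in the appendices.

We write $\|\cdot\|$ for Euclidean and operator norms, $e_1$ for the first unit vector, and $\mathrm{TV}$ for total variation distance. The constants $C,C_0,C_1,\dots$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the numbers $\lambda$ and $\beta$ introduced below.

## II. Problem Formulation and Protocols

Consider the problem
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E[g_i(x;\zeta_i)].\tag{1}$$
Agent $i$ holds $k$ independent copies of the random function $g_i(\cdot;\zeta_i)$, and different agents are independent. Put $N=nk$. We split $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$ and denote the minimizer by $x^*=(t^*,u^*)$. The target is $t^*$.

**Assumption 1 (objective function).** For known $\lambda\in(0,1)$ and $c\in(0,\infty]$, every $i$ and every $\zeta_i$:

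1. $g_i(\cdot;\zeta_i)$ is twice continuously differentiable, and $\|\nabla^2g_i(x;\zeta_i)-I\|\le\lambda$ for all $x$.
2. $\nabla^2g_i(\cdot;\zeta_i)$ is $c$-Lipschitz. This is no restriction when $c=\infty$.
3. $\mathrm{Cov}(\nabla g_i(x^*;\zeta_i))\preceq2I$ and $\|\nabla f_i(0)\|\le2$.

Part 1 is smoothness and strong convexity after scaling, with condition number $(1+\lambda)/(1-\lambda)$.

**Assumption 2 (network and sizes).** The communication graph contains a spanning tree directed towards agent 1 and a spanning tree directed away from it. Moreover, $n\ge2$, $k\ge3$, $d\ge3$ and $d\le N\le2^d$.

The graph condition is the common-root condition of [1], [3]. Only the upper bounds use it.

A *$B$-bit protocol* exchanges at most $B$ bits in total, after which agent 1 gives the output. It may use shared and private randomness and any number of rounds. For the lower bounds, every bit is visible to all agents, and the next sender is determined by the previous bits and the shared randomness. The value $B=\infty$ denotes a fusion center.

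We call an instance *quadratic* if $f$ is a quadratic function. We call it *isotropic* if $f(t,u)$ depends on $u$ only through $\|u-u^*\|$. This is the symmetry of a regression risk with intercept $t$, spherically symmetric covariates and independent errors. Neither property is required of the $f_i$ or of the sample losses.

Fix $\beta\in(0,1/5]$. Among instances satisfying Assumption 1, we study two quantities.

- $\mathcal E(B)$ is the infimum of all $\varepsilon$ for which some $B$-bit protocol outputs $\hat t$ with $\mathrm P(|\hat t-t^*|\le\varepsilon)\ge1-\beta$ on every isotropic instance.
- $\mathcal L(B)$ is the infimum of all $\varepsilon$ for which some $B$-bit protocol outputs an interval with two properties. It contains $t^*$ with probability at least $1-\beta$ on *every* instance. It has length at most $\varepsilon$ with probability at least $1-\beta$ on every quadratic instance.

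The second is the usual criterion of honesty and adaptation [21]. Define
$$\rho=\sqrt{d/N},\qquad \omega(r)=\min\{r,cr^2\},\qquad B_0=C_0\,nd\log^2N,$$
where $C_0$ is sufficiently large. Note that $N^{-1/2}\le\rho\le1$, and that $\omega(sr)$ lies between $s\omega(r)$ and $s^2\omega(r)$ for every $s>0$.

Our protocols communicate only by *averaging*. Each agent clips a number to $[-CN,CN]$ and rounds it to a multiple of $N^{-2}$. Partial sums are pushed to agent 1 along one tree, and the total is sent back along the other. This costs $O(n\log N)$ bits. If nothing is clipped, all agents obtain the same approximation of the average, with error at most $N^{-2}$.

## III. The Communication Cost of Estimation and Inference

We begin with the tools for the lower bounds. The first lemma says that a short transcript is insensitive to most local changes of the inputs.

**Lemma 1.** *Let $p$ players hold independent inputs $X_1,\dots,X_p$ and run a deterministic $b$-bit protocol whose transcript has law $P$. For $j$ in a finite set $T$, let $X_{ij}$ be a function of $X_i$, and suppose that $(X_{ij})_{j\in T}$ are independent for each $i$. Let $P_j$ be the law of the transcript after the law of every $X_i$ is multiplied by a density $\ell_{ij}(X_{ij})$ with $\mathbb E\ell_{ij}^2\le\chi$. Then*
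$$\sum_{j\in T}\mathrm{TV}(P,P_j)^2\le2\chi pb.$$

Next we construct the hard instances. For $0<r\le\rho$, let $u_1,\dots,u_M$ be a maximal $2r$-separated subset of the ball of radius $\rho$ about the origin of $\mathbb R^{d-1}$. Comparing volumes gives
$$(\rho/2r)^{d-1}\le M\le(1+\rho/r)^{d-1}.$$
We call the points $\theta_j=(0,u_j)$ *sites*. Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For an amplitude $\Delta>0$, set $\phi(x)=\Delta\,t\,\psi(\|x\|^2/r^2)$. Given an index $J$, a sample loss is
$$g(x;z,s)=\tfrac12\|x\|^2-\langle z,x\rangle-\sum_{j=1}^Ms_j\,\phi(x-\theta_j),\tag{2}$$
where $z\sim \mathcal N(\theta_J,I)$ is independent of the signs $s\in\{-1,1\}^M$.

**Lemma 2.** *There is an absolute constant $K\ge2$ such that the following hold whenever $\Delta\le\lambda\omega(r)/K$.*

1. *Assumption 1 holds whatever the law of $s$ at each agent, and $\|\nabla^2\phi\|\le K\Delta/r$.*
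2. *Suppose that the mean of $s_j$, averaged over the agents, is $a\in[0,1]$ for $j=J$ and $0$ for $j\ne J$. Then the instance is isotropic and $t^*=a\Delta$. It is quadratic if $a=0$.*
3. *Let $J$ be uniform. Let $Z$ consist of all $N$ vectors $z$ and all randomness of the protocol, and put $\pi_j=\mathrm P(J=j\mid Z)$. Then*
$$\mathbb E\max_j\pi_j\le(6r/\rho)^{d-1}.\tag{3}$$

The upper bounds rest on reconstructing one directional derivative of $f$ near the minimizer. A *batch* contains the same number of samples, at least $k/5$, from each agent. Its average loss is denoted by $\hat f$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $B\ge B_0$, and let averaging be performed without clipping. For every sufficiently large $C_1$, the following hold with $R=C_1\rho$.*

1. *Starting at $0$, $O(\log N)$ steps of $x\leftarrow x-\nabla\hat f(x)$ give a point $x_0$ with $\|x_0-x^*\|\le R$, except with probability $\beta/8$.*
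2. *For fixed $x_0$, starting at $0$, $O(\log N)$ steps of $w\leftarrow w-\nabla^2\hat f(x_0)w+e_1$ give a vector with $\|w\|\le C$. Except with probability $\beta/8$, it satisfies $\|\nabla^2f(x_0)w-e_1\|\le CN^{-1/2}$.*
3. *Fix $w$ with $\|w\|\le C$, and put $G=\langle w,\nabla f\rangle$ and $\xi=\langle w,\nabla\hat f(x^*)\rangle$. Let $x_0$ be known to all agents; it may depend on the batch. With $B/2+O(nd\log N)$ bits, agent 1 can construct a function $\tilde G$ with the following property. Except with probability $3\beta/8$, we have $|\xi|\le CN^{-1/2}$ and, if $\|x_0-x^*\|\le R$,*
$$\sup_{\|x-x_0\|\le5R}|\tilde G(x)-G(x)-\xi|\le\eta,\tag{4}$$
*where $\eta=C\big(\rho N^{-1/2}+\rho\,\omega(\rho)+\omega(\rho B^{-1/d})\big)$.*
4. *If $k\ge d$ and $\|\nabla^2f_1-\nabla^2f\|\le\delta$ everywhere, then part 3 also holds with $O(n\log N)$ bits and $\eta=C\big(N^{-1/2}+\delta\rho+\sqrt{d/k}\,\omega(\rho)\big)$.*

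The bound on $|\xi|$ does not depend on $C_1$. We take $C_1$ so large that it implies $|\xi|\le(1-\lambda)R$ when $w=e_1$.

> **Algorithm 1 (estimator).** Use all samples as one batch.
>
> 1. Compute $x_0$ by Lemma 3(1), and compute $\tilde G$ for $w=e_1$.
> 2. Call $(t,u)$ *admissible* if it lies within $2R$ of $x_0$, if $|\tilde G(t,u)|\le\eta$, and if
> $$|\tilde G(t,u')-\tilde G(t,u'')|\le2\eta\quad\text{whenever }\|u'-u\|=\|u''-u\|\le3R.$$
> 3. Output the first coordinate $\hat t$ of an admissible point, or $0$ if there is none.

> **Algorithm 2 (confidence interval).** Use three disjoint batches.
>
> 1. Compute $x_0$ from the first batch, $w$ from the second, and $\tilde G$ from the third.
> 2. Put $\Psi(t,u)=t-\tilde G(t,u)$ and $\eta'=\eta+CN^{-1/2}$.
> 3. Output $[\inf\Psi-\eta',\ \sup\Psi+\eta']$, with extrema taken over $\|x-x_0\|\le R$.

Algorithm 2 optimizes a score over a preliminary confidence set, an idea from [20]. Both algorithms use at most $B_0/2+B/2\le B$ bits. Appendix C shows that clipping occurs with probability at most $\beta/8$.

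**Theorem 1.** *Under Assumptions 1 and 2, for every $B_0\le B\le\infty$,*
$$\mathcal E(B)\asymp\mathcal L(B)\asymp\frac1{\sqrt N}+\rho\,\omega(\rho)+\omega\big(\rho B^{-1/d}\big).\tag{5}$$
*The lower bound remains true if the agents are divided into two halves and communication within each half is free.*

*Proof.* Steps 1–3 prove the lower bound, and Steps 4–5 prove the upper bound.

**Step 1. Reduction to testing.** Put $b=B+1$. Two priors on isotropic instances form a *hard pair with gap* $\tau>0$ if:

- the first is supported on quadratic instances with $t^*=0$;
- the second is supported on instances with $t^*=\tau$;
- the acceptance probabilities of every $b$-bit test under the two priors differ by at most $1/4$.

A hard pair implies $\mathcal E(B)\ge\tau/2$ and $\mathcal L(B)\ge\tau$. Indeed, for an estimator with a smaller error, the test $\{\hat t>\tau/2\}$ has acceptance probabilities that differ by at least $1-2\beta$. A shorter interval contains $\tau$ with probability at most $2\beta$ under the first prior, and at least $1-\beta$ under the second. Both differences exceed $1/4$, and announcing the decision takes one extra bit.

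In all pairs built from (2), $J$ is uniform, so $(J,Z)$ has the same law under both priors. Given $Z$, a protocol is a deterministic function of the signs. Unless stated otherwise, $\Delta=\lambda\omega(r)/K$ and all signs are independent.

**Step 2. The fusion center.** First take the losses $\frac12\|x\|^2-\langle z,x\rangle$, with $z$ drawn from $\mathcal N(0,I)$ or from $\mathcal N(e_1/(2\sqrt N),I)$. The two sample laws are at total variation distance less than $1/4$. This gives the term $N^{-1/2}$.

Next use (2). Under the first prior all signs have mean $0$. Under the second, the signs at site $J$ have mean $\rho$ at every agent. Given $Z$, the likelihood ratio of the signs is $\sum_j\pi_j\ell_j$, where $\ell_j$ is the product of $1+\rho s_j$ over all $N$ samples. Under the first prior the $\ell_j$ are independent, with mean $1$ and second moment $(1+\rho^2)^N\le e^d$. The ratio therefore has variance at most $e^d\max_j\pi_j$.

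By (3), the total variation distance is at most $\big(e^d(6r/\rho)^{d-1}\big)^{1/2}$. This is at most $1/4$ for $r=\rho/C$. The gap is $\rho\Delta\asymp\rho\,\omega(\rho)$.

**Step 3. Protocols with $B$ bits.** Regard the two halves as two players. Choose $n_0=\lfloor n/2\rfloor$ agents from each half. A leftover agent always has signs of mean $0$.

Let $m=\lceil\sqrt N\rceil$. We say that a site has *levels* $(h,h')\in\{0,\dots,m\}^2$ if its signs have mean $h/(2m)$ at the chosen agents of the first half and mean $-h'/(2m)$ at those of the second. Equal levels cancel in $f$.

Under both priors, each site $j\ne J$ has levels $(h_j,h_j)$, where the $h_j$ are independent and uniform. Site $J$ has levels $(0,0)$ under the first prior and $(m,0)$ under the second. By Lemma 2, the gap is $n_0\Delta/(2n)\ge\Delta/6$.

Condition on $Z$. Let $P^j_{h,h'}$ be the transcript law when site $j$ has levels $(h,h')$ and each other site $l$ has levels $(h_l,h_l)$. Write $\mathbb E_h$ for the average over the uniform levels.

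Raising a level by one changes the mean of a sign by $1/(2m)$, and all means lie in $[-1/2,1/2]$. The likelihood ratio for one player thus has second moment at most $(1+1/(3m^2))^N\le2$. For each fixed vector $(h_1,\dots,h_M)$, Lemma 1 with $p=\chi=2$ gives
$$\sum_{j:\,h_j<m}\mathrm{TV}\big(P^j_{h_j,h_j},P^j_{h_j+1,h_j+1}\big)^2\le8b.$$
Average over this vector, and use the triangle and Cauchy–Schwarz inequalities along the $m$ steps from level $0$ to level $m$. We obtain
$$\sum_j\mathbb E_h\,\mathrm{TV}(P^j_{0,0},P^j_{m,m})^2\le8m(m+1)b\le32Nb.\tag{6}$$

We now pass from $(m,m)$ to $(m,0)$, as in [17]. Fix $j$ and the other levels, and omit $j$ from the notation. The inputs that produce a transcript $y$ form a product set. Hence $P_{h,h'}(y)=p_h(y)q_{h'}(y)$ for some nonnegative functions $p_h$ and $q_{h'}$. For the affinity $A(P,Q)=\sum_y\sqrt{P(y)Q(y)}$, this gives
$$A(P_{0,0},P_{m,0})+A(P_{0,m},P_{m,m})=\sum_y\sqrt{p_0p_m}\,(q_0+q_m)\ge2A(P_{0,0},P_{m,m}).$$
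Since $A\le1$ and $1-A\le\mathrm{TV}\le\sqrt{2(1-A)}$, it follows that
$$\mathrm{TV}(P_{0,0},P_{m,0})^2\le4\,\mathrm{TV}(P_{0,0},P_{m,m}).$$

Put $v_j=\mathbb E_h\mathrm{TV}(P^j_{0,0},P^j_{m,0})$. By (6) and Jensen's inequality, $\sum_jv_j^4\le512Nb$. The acceptance probabilities of a test therefore differ by at most
$$\mathbb E\sum_j\pi_jv_j\le\Big(\mathbb E\sum_j\pi_jv_j^4\Big)^{1/4}\le\big(512Nb\,(6r/\rho)^{d-1}\big)^{1/4}.$$
The right side equals $1/4$ for
$$r=\tfrac\rho6\,(2^{17}Nb)^{-1/(d-1)}.\tag{7}$$

If $B\le d^d$, then $B^{1/(d-1)}\le2B^{1/d}$. Together with $N\le2^d$, this gives $r\gtrsim\rho B^{-1/d}$, so the gap is at least of order $\omega(\rho B^{-1/d})$. If $B>d^d$, then $\omega(\rho B^{-1/d})\le\rho/d\le N^{-1/2}$, and Step 2 suffices.

**Step 4. The estimator.** Let the instance be isotropic. With probability at least $1-\beta$, nothing is clipped and the conclusions of Lemma 3(1) and 3(3) hold. We work on this event.

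The function $G_\xi=\partial_tf+\xi$ depends on $u$ only through $\|u-u^*\|$, and $\partial_tG_\xi\ge1-\lambda$. Let $t^\circ$ solve $G_\xi(t^\circ,u^*)=0$. Then
$$|t^\circ-t^*|\le|\xi|/(1-\lambda)\le R.$$
By (4), the point $(t^\circ,u^*)$ is admissible.

Let $(t,u)$ be any admissible point, so that $\|u-u^*\|\le3R$. Since $d-1\ge2$, there is a point $u'$ that forms an equilateral triangle with $u$ and $u^*$. The points $u'$ and $u$ are equidistant from $u^*$, so isotropy gives
$$|G_\xi(t,u')|=|G_\xi(t,u)|\le2\eta.$$
The points $u'$ and $u^*$ are equidistant from $u$, so admissibility and (4) give
$$|G_\xi(t,u')-G_\xi(t,u^*)|\le4\eta.$$
Hence $|G_\xi(t,u^*)|\le6\eta$, and
$$|\hat t-t^\circ|\le6\eta/(1-\lambda).\tag{8}$$
Thus $|\hat t-t^*|\lesssim N^{-1/2}+\eta$.

**Step 5. The interval.** Apply the first three parts of Lemma 3 in turn, each conditionally on the preceding batches. With probability at least $1-\beta$, all their conclusions hold and nothing is clipped. On this event $|\tilde G-G|\le\eta'$ on the ball $\|x-x_0\|\le R$, which contains $x^*$.

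Since $G(x^*)=0$, we have $|\Psi(x^*)-t^*|\le\eta'$. The interval therefore covers $t^*$ on every instance.

If $f$ is quadratic with Hessian $H$, then $G(x)=\langle Hw,x-x^*\rangle$. Throughout the ball,
$$|\Psi(x)-t^*|\le2R\,\|e_1-Hw\|+\eta'\lesssim N^{-1/2}+\eta.$$
This bounds the length and completes the proof. ∎

The iteration in Lemma 3(1) also computes the empirical risk minimizer to accuracy $O(1/N)$, using $O(B_0)$ bits. The difficulty in Theorem 1 is therefore not one of optimization. The fusion center gains by using the shape of the empirical objective over the whole region in which $x^*$ may lie.

We next show that it attains the efficient first-order term.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the instance be isotropic, and let $B\ge B_0$. Put $H=\nabla^2f(x^*)$, and let $\hat f$ be the average of all $N$ losses. With probability at least $1-\beta$, Algorithm 1 satisfies*
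$$\big|\hat t-t^*+e_1^\top H^{-1}\nabla\hat f(x^*)\big|\lesssim\frac{\rho}{\sqrt N}+\omega(N^{-1/2})+\rho\,\omega(\rho)+\omega(\rho B^{-1/d}).\tag{9}$$

*Proof.* The function $\partial_tf(t^*,\cdot)$ is radial about $u^*$, so its gradient vanishes there. Hence $He_1=H_{11}e_1$, and $e_1^\top H^{-1}\nabla\hat f(x^*)=\xi/H_{11}$.

Work on the event of Step 4. Taylor's formula and Assumption 1 give
$$|\partial_tf(t^\circ,u^*)-H_{11}(t^\circ-t^*)|\le2\omega(|t^\circ-t^*|)\lesssim\omega(N^{-1/2}).$$
Since $\partial_tf(t^\circ,u^*)=-\xi$, the claim follows from (8). ∎

The linear term in (9) is the sample mean that produces the limit law in [1, Theorem 2]. Fix $c<\infty$, and let $d\to\infty$ with $d^{3/2}\ll N\ll d^2$. For $B=\infty$, the right side of (9) is $o(N^{-1/2})$. For $B\le2^d$, Theorem 1 gives $\sqrt N\,\mathcal E(B)\gtrsim cd/\sqrt N\to\infty$.

Step 3 uses agents with different objectives. To measure the role of this difference, let $\mathcal E_\delta$ and $\mathcal L_\delta$ be defined as before, but only over instances with $\|\nabla^2f_i-\nabla^2f\|\le\delta$ everywhere, for all $i$.

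**Theorem 3.** *Under Assumptions 1 and 2, for every $\delta\ge0$ and $B_0\le B\le2^d$,*
$$\mathcal E_\delta(B)\asymp\mathcal L_\delta(B)\asymp\frac1{\sqrt N}+\min\Big\{\omega(\rho),\ \delta\rho+\sqrt{d/k}\;\omega(\rho)\Big\}.\tag{10}$$
*For $\delta=0$, the lower bound holds even among identically distributed agents.*

*Proof.* **Step 1. Upper bound.** Theorem 1 gives the bound $N^{-1/2}+\omega(\rho)$, which is (10) when $k<d$. When $k\ge d$, we may also run Algorithms 1 and 2 with the reconstruction of Lemma 3(4). Steps 4 and 5 above apply unchanged, and we use the better of the two protocols.

**Step 2. Differences between the objectives.** Suppose $\delta>0$. Repeat Step 3 of Theorem 1 with
$$\Delta=(\lambda/K)\min\{\omega(r),\delta r\}.$$
The mean of a sign at one agent differs from its average over the agents by at most $1$. By Lemma 2(1), the instances satisfy the similarity condition. Since $B\le2^d$, (7) gives $r\asymp\rho$. The gap is of order $\min\{\omega(\rho),\delta\rho\}$.

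**Step 3. Differences between the samples.** Return to $\Delta=\lambda\omega(r)/K$. Under the first prior, let all signs have mean $0$. Under the second, give the signs at site $J$ the mean $a=\min\{1,\sqrt{d/k}\}$ at every agent. The agents are identically distributed in each instance.

Apply Lemma 1 given $Z$, with $p=n$ and $\chi=(1+a^2)^k\le e^d$. Let $v_j$ be the total variation distance between the two transcript laws when $J=j$. Then $\sum_jv_j^2\le2e^dnb$. By (3),
$$\mathbb E\sum_j\pi_jv_j\le\big(2e^dnb\,(6r/\rho)^{d-1}\big)^{1/2}.$$
Since $n,B\le2^d$, this is at most $1/4$ for $r=\rho/C$. The gap is of order $a\,\omega(\rho)$.

The Gaussian pair in Step 2 of Theorem 1 also has identically distributed agents, and it supplies the term $N^{-1/2}$. Finally, the minimum in (10) is at most $\min\{\omega(\rho),\delta\rho\}+a\,\omega(\rho)$. ∎

A loss of the form (2) carries exponentially many signs. Some growth of this kind is unavoidable, because the agents can always transmit their samples. However, the description length only has to grow linearly with the budget.

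**Theorem 4.** *Let Assumption 2 hold and let $1\le B\le2^d$. There is a family of instances satisfying Assumption 1, with identically distributed agents, in which a sample consists of a vector in $\mathbb R^d$ and $O(ndB)$ bits. Even when all requirements are imposed only on this family, $\mathcal E(B)$ and $\mathcal L(B)$ are at least of order $\omega(\rho)/\sqrt k$.*

*Proof.* Take $r=\rho/C$, so that $\log M=O(d)$, and put $q=\lceil64e\,nb\rceil$. If $M\le q$, use independent uniform signs. Otherwise, evaluate a uniformly random polynomial of degree less than $q$ at $M$ distinct points of the field with $2^{\lceil\log_2M\rceil}$ elements. Let $s_j$ encode one fixed bit of the $j$th value. In both cases any $q$ signs are independent and uniform, and $s$ is described by $O(qd)$ bits.

This law of $s$ defines the first prior. For the second, multiply it by $1+s_J/\sqrt k$. Then $s_J$ has mean $k^{-1/2}$. By pairwise independence, every other sign has mean $0$. The gap is $\Delta/\sqrt k$.

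Define $v_j$ as in the preceding proof. Lemma 1, with $\chi=e$, gives $\sum_{j\in T}v_j^2\le2e\,nb$ for every set $T$ of at most $q$ sites. Choose $T$ to contain the largest $v_j$. Every remaining $v_j^2$ is then at most $2e\,nb/q$. Hence
$$\mathbb E\sum_j\pi_jv_j^2\le2e\,nb\big((6r/\rho)^{d-1}+1/q\big)\le1/16$$
for sufficiently large $C$. By Jensen's inequality, the two priors form a hard pair. ∎

## IV. Comparison of the Rates

Table I lists the rates in Theorems 1 and 3, followed by the condition under which each is $O(N^{-1/2})$. The last two rows assume $B_0\le B\le2^d$.

**Table I. Optimal error and interval length, for $d\le N\le2^d$.**

| | $c=\infty$ | $c=1$ |
|---|---|---|
| Fusion center | $N^{-1/2}+d/N$; needs $N\gtrsim d^2$ | $N^{-1/2}+(d/N)^{3/2}$; needs $N\gtrsim d^{3/2}$ |
| General agents | $\sqrt{d/N}$; needs $d\lesssim1$ | $N^{-1/2}+d/N$; needs $N\gtrsim d^2$ |
| $\delta=0$ and $k\ge d$ | $N^{-1/2}(1+d/\sqrt k)$; needs $k\gtrsim d^2$ | $N^{-1/2}+(d/N)\sqrt{d/k}$; needs $Nk\gtrsim d^3$ |

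Limited communication costs one derivative: a network with bounded third derivatives has the rate that a fusion center attains without them. For identical agents and $c=\infty$, the requirement $nk\gtrsim d^2$ becomes $k\gtrsim d^2$, so additional agents do not help to meet it.

Equation (5) also gives the price of the rate $N^{-1/2}$. For $c=\infty$ and $N\ge d^2$, it is $d^{(1/2+o(1))d}$ bits. For $c=1$ and $N=d^\kappa$ with $3/2\le\kappa<2$, it is $d^{((2-\kappa)/4+o(1))d}$ bits.

When $N$ and the word length are polynomial in $d$, running $\mathcal S$-$\mathcal{AB}$ and the plug-in method of [1] uses polynomially many bits. The lower bounds apply to both, and to any refinement with a polynomial budget. For finite $c$, the instances (2) satisfy all the conditions that [1] places on the objectives and the noise. There is no conflict with its theorems, which fix the instance and let $k\to\infty$.

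The results have three limits. First, they concern one coordinate, and we claim no gap for the Euclidean error of the whole vector. Second, the hard losses are not those of a generalized linear model, and the cost for such models remains open. Third, Algorithms 1 and 2 are optimal in their use of bits, but they are not computationally efficient.

## Appendix A: Proof of Lemma 1

Let $Y$ be the transcript. The inputs that produce a given transcript form a product set, so $X_1,\dots,X_p$ remain independent given $Y$. Therefore
$$\frac{P_j(Y)}{P(Y)}=\prod_{i=1}^p\mathbb E[\ell_{ij}\mid Y].$$

Let $D_{ij}(Y)$ be the Kullback–Leibler divergence of the conditional law of $X_{ij}$ from its unconditional law. Since $\ell_{ij}\ge0$ has mean $1$, for every $s>0$,
$$\mathbb Ee^{-s\ell_{ij}}\le1-s+s^2\chi/2\le e^{-s+s^2\chi/2}.$$
The variational formula for the divergence gives
$$-s\,\mathbb E[\ell_{ij}\mid Y]\le D_{ij}-s+s^2\chi/2.$$
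Optimizing over $s$ yields $\mathbb E[\ell_{ij}\mid Y]\ge1-\sqrt{2\chi D_{ij}}$.

If $a_i\ge0$, $\epsilon_i\ge0$ and $a_i\ge1-\epsilon_i$ for all $i$, then $\prod_ia_i\ge1-\sum_i\epsilon_i$. Also $\mathbb ED_{ij}$ is the mutual information $I(X_{ij};Y)$. Thus
$$\mathrm{TV}(P,P_j)=\mathbb E\Big(1-\frac{P_j(Y)}{P(Y)}\Big)_+\le\sum_i\sqrt{2\chi I(X_{ij};Y)}\le\Big(2\chi p\sum_iI(X_{ij};Y)\Big)^{1/2}.$$
All the $X_{ij}$ are independent, so $\sum_{i,j}I(X_{ij};Y)$ is at most the entropy of $Y$. This is at most $b\ln2$. Squaring and summing over $j$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

*Part 1.* Consider a derivative of $t\,\psi(\|x\|^2)$ of order at most three, taken along unit vectors. It is a sum of boundedly many terms. Each term is a derivative of $\psi$ times inner products of vectors of norm at most $1$. Such derivatives are therefore bounded by an absolute constant $K\ge2$, whatever the dimension. By scaling,
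$$\|\nabla\phi\|\le K\Delta\le1,\qquad\|\nabla^2\phi\|\le K\Delta/r\le\lambda,\qquad\|\nabla^3\phi\|\le K\Delta/r^2\le c.$$
The perturbations at different sites vanish outside disjoint open balls, which gives the first two parts of Assumption 1. At any point, the random part of $\nabla g$ is $-z$ plus at most one independent sign times a vector of norm at most $1$. Its covariance is thus at most $2I$. Finally, $\|\nabla f_i(0)\|\le\rho+1\le2$.

*Part 2.* Up to an additive constant,
$$f(x)=\tfrac12\|x-\theta_J\|^2-a\,\phi(x-\theta_J).$$
This depends on $u$ only through $\|u-u_J\|$. We have $\phi(x)=\Delta t$ for $\|x\|\le r/2$, and $a\Delta\le r/2$. Hence $\nabla f$ vanishes at $(a\Delta,u_J)$, which is the unique minimizer.

*Part 3.* The last $d-1$ coordinates of the mean of the vectors $z$ are sufficient for $J$. After multiplication by $\sqrt N$ they have law $\mathcal N(\sqrt Nu_J,I)$, where $\|\sqrt Nu_J\|^2\le d$. Using $\|v-y\|^2\ge\|v\|^2/2-\|y\|^2$, we obtain
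$$\mathbb E\max_j\pi_j=\frac1M\int\max_j\frac{e^{-\|v-\sqrt Nu_j\|^2/2}}{(2\pi)^{(d-1)/2}}\,dv\le\frac{e^{d/2}\,2^{(d-1)/2}}M\le\frac{3^{d-1}}M.$$
The last step uses $d\ge3$. The lower bound on $M$ now gives (3). ∎

## Appendix C: Proof of Lemma 3

*Part 1.* Strong convexity gives $\|x^*\|\le C$. The map $x\mapsto x-\nabla\hat f(x)$ is a $\lambda$-contraction. Including the rounding error, the iterates satisfy
$$\|x^{l+1}-x^*\|\le\lambda\|x^l-x^*\|+\|\nabla\hat f(x^*)\|+\sqrt d\,N^{-2}.\tag{11}$$
Since $\mathbb E\|\nabla\hat f(x^*)\|^2\le10d/N$, Markov's inequality proves the claim.

*Part 2.* Put $H_0=\nabla^2f(x_0)$, $\hat H=\nabla^2\hat f(x_0)$ and $w^\circ=H_0^{-1}e_1$. The same contraction argument bounds all iterates by $C$ and gives
$$\|w-w^\circ\|\lesssim N^{-1}+\|(\hat H-H_0)w^\circ\|.$$
The vector $(\hat H-H_0)w^\circ$ is an average of at least $N/5$ independent centered vectors of bounded norm. Its expected norm is $O(N^{-1/2})$, and Markov's inequality applies.

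*Part 3.* Chebyshev's inequality bounds $|\xi|$. For a sample loss $g$, the function $\gamma=\langle w,\nabla g\rangle$ satisfies
$$\|\nabla\gamma\|\le C,\qquad\|\nabla\gamma(x)-\nabla\gamma(y)\|\le C\min\{1,c\|x-y\|\}.\tag{12}$$

We first bound the sampling error. Let $W$ be the centered average of $N'$ independent functions of this type. We claim that
$$\mathbb E\sup_{\|x-x^*\|\le6R}|W(x)-W(x^*)|\lesssim\frac{\rho+\sqrt d\,\omega(\rho)}{\sqrt{N'}}.\tag{13}$$
Split each $\gamma(x)-\gamma(x^*)$ into its linear part at $x^*$ and a remainder. The linear parts contribute $O(R/\sqrt{N'})$, as in Part 2.

By (12), each remainder vanishes at $x^*$ and is $C\omega(\rho)/\rho$-Lipschitz on the ball. By Hoeffding's inequality, the centered average of the remainders has sub-Gaussian increments with constant $\Lambda=C\omega(\rho)/(\rho\sqrt{N'})$. Dudley's inequality [22, Theorem 8.1.3] bounds its expected supremum by
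$$C\Lambda\int_0^{6R}\sqrt{d\log(18R/\epsilon)}\,d\epsilon\lesssim\Lambda R\sqrt d.$$
This proves (13).

Put $\hat G=\langle w,\nabla\hat f\rangle$. By (13) and Markov's inequality, except with probability $\beta/8$,
$$\sup_{\|x-x^*\|\le6R}|\hat G-G-\xi|\lesssim\rho N^{-1/2}+\rho\,\omega(\rho).\tag{14}$$
For $B=\infty$, take $\tilde G=\hat G$.

For finite $B$, it remains to approximate $\hat G$ on the ball $\|x-x_0\|\le5R$. Because $N\le2^d$, one averaging step costs at most $C_2^d/2$ bits for a suitable $C_2$. Put $r=13C_2RB^{-1/d}$.

If $r>R$, the agents average the value and the gradient of $\hat G$ at $x_0$. We let $\tilde G$ be the resulting affine function. By (12), its error is $O(\omega(\rho)+1/N)$, and $\omega(\rho)\le\omega(r)$.

If $r\le R$, the agents average the values of $\hat G$ on an $r$-net of the ball $\|x-x_0\|\le6R$. The net can be chosen with at most $(13R/r)^d=B/C_2^d$ points, so this costs at most $B/2$ bits.

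Every $x$ with $\|x-x_0\|\le5R$ is a convex combination of net points within distance $2r$ of it. Otherwise, some unit vector $v$ would satisfy $\langle v,y-x\rangle<0$ for all such net points $y$. But a net point within $r$ of $x+rv$ violates this inequality. Define $\tilde G(x)$ as the same convex combination of the averaged values. The linear terms of the Taylor expansions at $x$ cancel, so (12) gives
$$|\tilde G(x)-\hat G(x)|\lesssim\omega(r)+N^{-2}.$$

In both cases, $\omega(r)\lesssim\omega(\rho B^{-1/d})$ and $1/N\le\rho N^{-1/2}$. Combining this with (14) proves (4).

*Part 4.* Let $\hat G_1$ be the average of $\gamma$ over agent 1's samples in the batch, and let $G_1=\mathbb E\hat G_1$. Following the surrogate construction of [19], set
$$\tilde G(x)=\hat G_1(x)-\hat G_1(x_0)+\hat G(x_0).$$
This needs one averaging step. Up to rounding, $\tilde G(x)-G(x)-\xi$ is the sum of three terms:

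- the increment of $\hat G_1-G_1$ from $x_0$ to $x$;
- the increment of $G_1-G$ from $x_0$ to $x$;
- the number $(\hat G-G)(x_0)-\xi$.

By (13), the first is $O(\rho/\sqrt k+\sqrt{d/k}\,\omega(\rho))$, uniformly in $x$, except with probability $\beta/8$. The second is $O(\delta\rho)$, and the third is bounded by (14). Since $k\ge d$, we have $\rho/\sqrt k\le N^{-1/2}$. Also $\rho\le\sqrt{d/k}$, and the claim follows. ∎

*Clipping.* We have $\|\nabla f_i(x^*)\|\le C$. The squared norms of all $N$ sample gradients at $x^*$ therefore have expected sum at most $N(2d+C)\lesssim N^2$. Except with probability $\beta/8$, each of these gradients has norm $O(N)$. On this event, (11) shows that all iterates and net points have norm $O(N)$. Since $w$ and the Hessians are bounded, every number to be averaged is $O(N)$. With a sufficiently large clipping constant, the clipped and unclipped algorithms then coincide.

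## References

[1] S. Zhao and Y. Liu, "Asymptotic properties of $\mathcal S$-$\mathcal{AB}$ method with diminishing step-size," arXiv:2109.07981.

[2] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[4] R. Xin, A. K. Sahu, U. A. Khan, and S. Kar, "Distributed stochastic optimization with gradient tracking over strongly-connected networks," *IEEE CDC*, 2019.

[5] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," arXiv:2506.18075.

[6] S. Bonnerjee, S. Karmakar, and W. B. Wu, "Sharp Gaussian approximations for decentralized federated learning," arXiv:2505.08125.

[7] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422.

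[8] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[9] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[10] Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," *NeurIPS*, 2013.

[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[12] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," arXiv:1311.3494.

[13] S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, "Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization," arXiv:2501.03222.

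[14] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[15] A. Sharifnassab, S. Salehkaleybar, and S. J. Golestani, "Order optimal one-shot distributed learning," arXiv:1911.00731.

[16] B. Szabó and H. van Zanten, "Adaptive distributed methods under communication constraints," *Ann. Statist.*, 2020.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[18] V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models," *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[19] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Statist. Assoc.*, 2019.

[20] R. L. Berger and D. D. Boos, "P values maximized over a confidence set for the nuisance parameter," *J. Amer. Statist. Assoc.*, 1994; S. Chaudhuri and E. Zivot, "A new method of projection-based inference in GMM with weakly identified nuisance parameters," *J. Econometrics*, 2011.

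[21] M. G. Low, "On nonparametric confidence intervals," *Ann. Statist.*, 1997.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
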